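# Message Transmission over Classical-Quantum Channels with a Jammer with Noisy Side Information: The Gap between Correlation and Common Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** On arbitrarily varying channels, every correlated source gives the same capacity as common randomness, both when the jammer knows nothing about the channel input and when he knows it exactly. We show that this fails in between, when he observes the input through a noisy memoryless channel.

For finite arbitrarily varying classical-quantum channels, with stochastic encoders and the maximal error criterion, we prove a single letter formula for the correlation assisted capacity. It assumes that the receiver is more capable than the jammer on the part of the input which the jammer does not see exactly. The source enters through its information bottleneck function or, with unlimited samples, through its strong data processing constant. The capacity theorems for uninformed and informed jammers are special cases.

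As applications, we determine when correlation attains the randomness assisted capacity under maximal error, for channels with non-confusable input letters. We also show that unlimited samples of a finite source attain it on all channels if and only if the source has a Gács–Körner common part. For every other source and every $\epsilon>0$, some classical channel has randomness assisted capacity at least $1-\epsilon$ and correlation assisted capacity at most $\epsilon$, even under average error.

## I. Introduction

In an arbitrarily varying channel [7], a jammer selects the channel state in every channel use. Randomness shared by the sender and the receiver can raise the capacity of such a channel from zero to a positive value [1]. The classical-quantum version (AVCQC) was treated in [2].

Common randomness is a demanding resource, since both users must hold the same string. A correlated source $(V',V)$ only gives them dependent observations, from which in general no common string can be extracted [16]. Nevertheless, Ahlswede and Cai [3] proved that every source with $I(V';V)>0$ yields the randomness assisted capacity when the jammer has no side information. Boche and Nötzel [10] extended this to quantum channels. Boche, Cai and Cai [9], building on their work [8], proved the same for an AVCQC whose jammer knows the entire codeword. Correlation has recently also been used on jammed bosonic channels [24]. These results suggest that, for message transmission against a jammer, the quality of the correlation never affects the capacity.

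The model between the two extremes is Sarwate's myopic jammer [25], who sees the codeword through a memoryless channel. Sarwate determined the randomness assisted capacity for classical channels. Dey, Jaggi and Langberg [15] showed that, under average error, deterministic codes attain it on certain channels if the observation is noisy enough. Zhang, Vatedka, Jaggi and Sarwate [28] studied the Gaussian case with perfect keys of various lengths. To our knowledge, a noisy source has not been considered as the resource in this model.

We show that here the quality of the correlation matters, and for a class of channels we determine exactly how. With unlimited samples, the formula is
$$
C=\max_{P_{UX}}\Big[\min_{Q(s|u,z)} I(UX;B)-(1-s^*)\,I(X;Z|U)\Big].
$$
Here $B$ is the channel output, $Z$ is the jammer's observation, and $s^*$ is the strong data processing constant of the source. Theorem 1 also covers every positive number of samples per channel use. The rate is achievable on every channel. The matching converse is proved under the maximal error criterion and the condition in Definition 2. This condition holds for the uninformed jammer, for the informed jammer of [9], and for every noiseless partial observation. It also holds for sufficiently weak observations of channels with non-confusable letters.

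Outside this class we do not determine the capacity, but we give two results on whether it equals the randomness assisted capacity. Corollary 2 concerns maximal error, non-confusable letters and sources without a common part. Equality then holds only if removing the noise from the jammer's observation would not help him. Theorem 2 shows that a source suffices for all channels exactly when it has a common part. Without one, almost the whole capacity can be lost, also under the average error criterion used in [9]. A separation between perfect and imperfect shared randomness is known for a different task, in communication complexity [12].

## II. Definitions and Communication Models

### A. Basic Notations

All alphabets are finite, all Hilbert spaces are finite-dimensional, and logarithms are to base 2. Sequences are written as $X^n$ or in bold face. We use $H$ for both Shannon and von Neumann entropy, $h$ for the binary entropy, $D$ for the relative entropy and $\chi$ for the Holevo quantity. The mutual information of a classical channel $\Lambda$ with input distribution $P$ is $I(P,\Lambda)$. The set of sequences of type $P$ is $\mathcal T_P$. We write $t_+=\max\{t,0\}$.

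### B. Communication Scenarios

**Definition 1.** An AVCQC with noisy side information consists of states $\rho(x,s)$, $x\in\mathcal X$, $s\in\mathcal S$, on a $d$-dimensional space $\mathcal H$, and an observation channel $\Lambda(z|x)$. When $\mathbf x$ is sent, the jammer obtains the whole sequence $Z^n\sim\Lambda^n(\cdot|\mathbf x)$ and then chooses $\mathbf s\in\mathcal S^n$. The receiver obtains $\rho(\mathbf x,\mathbf s)=\bigotimes_i\rho(x_i,s_i)$.

A constant $Z$ gives the uninformed jammer, and $Z=X$ gives the informed jammer.

Join two input letters if they can produce the same observation. The connected components of this graph are called the *components* of $\mathcal X$. The jammer always learns the component of the input letter exactly.

**Definition 2.** Let $0\le\beta\le1$ and $\eta\ge0$. The receiver is *$(\beta,\eta)$-more capable* if there is a POVM $\{N_y\}$ on $\mathcal H$ such that
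$$
I(P,\bar W)\ge\beta\,\big(I(P,\Lambda)-\eta\big)
$$
for every $P$ supported in one component and every channel of the form
$$
\bar W(y|x)=\sum_s Q(s|x)\operatorname{tr}\big(\rho(x,s)N_y\big).
$$
For $(\beta,\eta)=(1,0)$ we simply say that the receiver is *more capable*.

**Remark 1.** This adapts the comparison of channels of Körner and Marton [21]. If $Z$ is a function of $X$, the receiver is always more capable, since $I(P,\Lambda)=0$ on each component.

For noisy observations, let $\Delta_{xx'}$ be the least possible value of $\|\bar W(\cdot|x)-\bar W(\cdot|x')\|_1$. Pinsker's inequality and convexity give
$$
I(P,\bar W)\ge\sum_{x,x'}P(x)P(x')\frac{\Delta_{xx'}^2}{8\ln2},\qquad
I(P,\Lambda)\le\sum_{x,x'}P(x)P(x')\,D\big(\Lambda(\cdot|x)\|\Lambda(\cdot|x')\big).
$$
Hence it suffices that $D(\Lambda(\cdot|x)\|\Lambda(\cdot|x'))\le\Delta_{xx'}^2/(8\ln2)$ within each component.

### C. Code Concepts and Resources

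The sender observes $V'^l$ and the receiver observes $V^l$, where the pairs are independent copies of $(V',V)$. The jammer has no direct access to them. Throughout we assume $I(V';V)>0$.

**Definition 3.** An $(n,l,J)$ code consists of a stochastic encoder $E(\mathbf x|m,\mathbf v')$, $m\in\{1,\dots,J\}$, and POVMs $\{D_m^{\mathbf v}\}_m$ on $\mathcal H^{\otimes n}$. For a strategy $\mathbf s:\mathcal Z^n\to\mathcal S^n$, the error probability when $m$ is sent is
$$
e(m,\mathbf s)=\mathbb E\operatorname{tr}\Big[\rho\big(X^n,\mathbf s(Z^n)\big)\big(1-D_m^{V^l}\big)\Big].
$$
The maximal error is $\max_m\max_{\mathbf s}e(m,\mathbf s)$. The average error is $\max_{\mathbf s}J^{-1}\sum_m e(m,\mathbf s)$.

For $\kappa\in(0,\infty]$, the capacity $C_\kappa$ is the supremum of $\liminf\frac1n\log J$ over code sequences with $l\le\kappa n$ and vanishing maximal error. For average error we write $\bar C_\kappa$. If $\kappa=\infty$, then $l$ is unrestricted.

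Under maximal error the jammer may in effect know the message, as in the second scenario of [8]. Put
$$
C^*(\Lambda)=\max_{P_X}\min_{Q(s|z)}\chi\Big(P_X;\ x\mapsto\sum_{z,s}\Lambda(z|x)Q(s|z)\rho(x,s)\Big).
$$
By the minimax theorem, a memoryless jammer can create a classical-quantum channel of capacity $C^*(\Lambda)$. Hence $C_\kappa\le\bar C_\kappa\le C^*(\Lambda)$ for every source. Common randomness attains this bound ([25] for classical channels, Corollary 1 in general), so we call $C^*(\Lambda)$ the randomness assisted capacity.

The bottleneck function and the strong data processing constant of the source are
$$
\Gamma(t)=\max\{I(T;V):T-V'-V,\ I(T;V')\le t\},\qquad s^*=\sup_{t>0}\frac{\Gamma(t)}t .
$$
The function $\Gamma$ is continuous, concave and nondecreasing, with $0\le\Gamma(t)\le t$. For every Markov chain $T-V'^l-V^l$ it satisfies [27]
$$
I(T;V^l)\le l\,\Gamma\big(I(T;V'^l)/l\big).\tag{1}
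$$
We define
$$
g_\kappa(r)=r-\kappa\,\Gamma(r/\kappa),\qquad g_\infty(r)=(1-s^*)\,r .
$$
These functions are continuous, convex and nondecreasing, and $g_\kappa$ decreases to $g_\infty$ as $\kappa\to\infty$. The same trade-off governs common randomness generation in [4].

The source has a *common part* if some nonconstant function of $V'$ is almost surely equal to a function of $V$. In that case $s^*=1$. If there is no common part, then by Ahlswede and Gács [5] (see also [6]) we have $s^*<1$, and there is $p\in(1,2)$ such that
$$
\big\|\mathbb E[f(V'^l)\mid V^l]\big\|_2\le\|f(V'^l)\|_p\qquad\text{for all }l\text{ and all }f\ge0.\tag{2}
$$

## III. Main Results and Proofs

### A. Coding Tools for a Jammer with Noisy Side Information

#### 1. Proof Concepts

Shared randomness has two tasks in this model. The first is to distinguish the sent message from a few competitors created by the jammer. This is authentication, and $O(\log n)$ samples of any source suffice for it.

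The second task is to prevent the jammer from using the code to remove the noise from his observation. It is absent when $Z$ is a function of $X$, which is why the quality of the source plays no role in [3] and [9]. In general the sender concedes a sequence $U^n$ to the jammer and hides the rest of the codeword behind a random index of rate $r=I(X;Z|U)$. The receiver's samples tell him only part of this index. His remaining uncertainty has rate $g_\kappa(r)$ and is subtracted from the message rate.

For a distribution $P$ on $\mathcal U\times\mathcal X$ and a channel $Q(s|u,z)$, let the system $B$ be in the state
$$
\rho_Q(u,x)=\sum_{z,s}\Lambda(z|x)Q(s|u,z)\rho(x,s)
$$
given $(u,x)$. We put
$$
\varphi(P)=\min_Q I(UX;B),\qquad r(P)=I(X;Z|U),
$$
where $U-X-Z$. Both functions are continuous for fixed alphabets. Since $Q$ may ignore $u$, we have $\max_P\varphi(P)=C^*(\Lambda)$.

**Lemma 1.** *For every $P$ there is $P'$ with $|\mathcal U'|\le2d^2$, $\varphi(P')\ge\varphi(P)$ and $r(P')\le r(P)$.*

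*Proof.* We have $\varphi(P)=\inf_\zeta\sum_uP(u)\psi_u(\zeta)$, where $\zeta$ ranges over positive definite states and
$$
\psi_u(\zeta)=\min_Q\sum_xP(x|u)\,D\big(\rho_Q(u,x)\|\zeta\big).
$$
Each $\psi_u$ is finite, and it is convex by the joint convexity of $D$.

Keep $P(x|u)$ fixed. Consider the polytope of distributions $w$ on $\mathcal U$ with $\sum_uw(u)I(X;Z|U=u)\le r(P)$. It contains $P_U$, and each vertex has at most two nonzero entries. The convex sets $\{\zeta:\sum_u w(u)\psi_u(\zeta)<\varphi(P)\}$, one for each vertex $w$, therefore have no common point.

By Helly's theorem in dimension $d^2-1$, at most $d^2$ of these sets already have no common point. By the separating hyperplane theorem, a convex combination $w'$ of the corresponding vertices satisfies $\sum_uw'(u)\psi_u(\zeta)\ge\varphi(P)$ for all $\zeta$. Take $P'_U=w'$. ∎

#### 2. Two Uses of the Correlation

**Lemma 2.** *Let $\kappa<\infty$, $r\ge0$, $\delta>0$ and $l=\lfloor\kappa n-\sqrt n\rfloor$. The sender can generate from $V'^l$ an index $K$ which is uniform on a set $\mathcal K$ of size $\lceil2^{n(r+\delta)}\rceil$, and there are lists $\mathcal L(\mathbf v)\subset\mathcal K$, such that*
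$$
|\mathcal L(\mathbf v)|\le2^{n(g_\kappa(r)+2\delta)},\qquad\Pr\{K\notin\mathcal L(V^l)\}\to0 .
$$

*Proof.* Let $T$ attain $\Gamma(r/\kappa)$. Draw words $\mathbf t_k$, $k\in\mathcal K$, independently from $P_T^l$. In an ideal experiment, $K$ is uniform and $(V'^l,V^l)$ is the output of $P^l_{V'V|T}$ on input $\mathbf t_K$.

The codebook rate $(r+\delta)/\kappa$ exceeds $I(T;V')$. By the soft covering lemma [14], the expected variational distance between the ideal law of $V'^l$ and $P_{V'}^l$ tends to zero. Let the sender draw $K$ from its ideal conditional law given $V'^l$. The real and ideal laws of $(K,V'^l,V^l)$ then have this same distance.

Let $\mathcal L(\mathbf v)$ contain those $k$ for which
$$
P^l_{V|T}(\mathbf v|\mathbf t_k)\ge2^{n(\kappa I(T;V)-\delta/2)}P_V^l(\mathbf v).
$$
Averaged over codebooks, $K\in\mathcal L(V^l)$ with probability tending to one, by the law of large numbers. For each $\mathbf v$ of positive probability, Markov's inequality gives $\mathbb E|\mathcal L(\mathbf v)|\le2\cdot2^{n(g_\kappa(r)+3\delta/2)}$. So lists longer than the stated bound have vanishing probability, and we replace them by the empty list.

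Fix a codebook for which all these error terms vanish. Finally, change $K$ with vanishing probability to make it exactly uniform. ∎

Authentication from noisy correlation goes back to Maurer and Wolf [23]. The following version masks a random word with the samples, as in [20].

**Lemma 3.** *Let $J\le2^{O(n)}$. Using $l_0=O(\log n)$ samples, the sender can attach to a message $m$ a random tag $\tau\in\{0,1\}^{l_0}$, and the receiver can declare a random set of message–tag pairs valid, such that uniformly in $m$:*

1. *the pair $(m,\tau)$ is valid with probability tending to one;*
2. *conditioned on $\tau$, every fixed pair $(m',\tau')$ with $m'\ne m$ is valid with probability at most $n^{-3}$.*

*Proof.* Since $V'$ and $V$ are dependent, there are functions $f'(V')$ and $f(V)$ with values in $[-1,1]$, with mean zero and with positive correlation. Each user turns a sample into a random sign with this conditional mean. The users thereby obtain binary words $\mathbf b'$ and $\mathbf b=\mathbf b'\oplus\mathbf e$. Here $\mathbf b'$ is uniform, and $\mathbf e$ is independent of it with i.i.d. Bernoulli($p_0$) entries, $p_0<1/2$.

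Fix $p_1\in(p_0,1/2)$, put $\gamma=1-h(p_1)$, and let $l_0=\lceil(1+10\log n)/\gamma\rceil$. For each $m$ draw $n^5$ independent uniform words $\mathbf c(m,i)$. Let $\mathcal N(m)$ be the set of words within distance $p_1l_0$ of one of them. Its density is at most $n^52^{-\gamma l_0}$.

Fix $m'\ne m$ and a word $\mathbf y$. The probability that $\mathbf c(m,i)\oplus\mathbf y\in\mathcal N(m')$ for at least $n^2$ indices $i$ is at most
$$
(n^{10}2^{-\gamma l_0})^{n^2}\le2^{-n^2}.
$$
By the union bound we can fix words for which this happens for no triple $(m,m',\mathbf y)$.

The sender picks $i$ uniformly and sets $\tau=\mathbf b'\oplus\mathbf c(m,i)$. The receiver declares $(m',\tau')$ valid if $\tau'\oplus\mathbf b\in\mathcal N(m')$. The first claim follows from the law of large numbers for $\mathbf e$. For the second, $\tau$ is independent of $(i,\mathbf e)$, and
$$
\tau'\oplus\mathbf b=\mathbf c(m,i)\oplus(\tau\oplus\tau'\oplus\mathbf e).
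$$
For each $\mathbf e$, fewer than $n^2$ of the $n^5$ indices put this word in $\mathcal N(m')$. ∎

#### 3. A Universal Test and a Random Codebook

Fix $P$ on $\mathcal U\times\mathcal X$ with rational entries, and let $n$ run through the multiples of a common denominator. For $\mathbf w=(\mathbf u,\mathbf x)\in\mathcal T_P$ and $\mathbf s\in\mathcal S^n$ with joint type $\hat P$, define
$$
\sigma_a=\sum_s\hat P(s|a)\rho(x,s)\quad\text{for }a=(u,x),\qquad
\hat\chi(\mathbf w,\mathbf s)=\chi(P;a\mapsto\sigma_a).
$$
The next test is Hayashi's [17]. We include the proof for the form we need.

**Lemma 4.** *For $\theta,\delta>0$ there are projectors $\Pi(\mathbf w)$, $\mathbf w\in\mathcal T_P$, whose average over $\mathcal T_P$ is at most $2^{-n\theta+o(n)}\cdot1$, and such that*
$$
\operatorname{tr}\big[\rho(\mathbf x,\mathbf s)(1-\Pi(\mathbf w))\big]\to0
$$
*uniformly over all $(\mathbf w,\mathbf s)$ with $\hat\chi(\mathbf w,\mathbf s)\ge\theta+\delta$.*

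*Proof.* There is a positive definite state $\omega_n$ on $\mathcal H^{\otimes n}$ with the following properties [19]. It commutes with all permutations and with all $n$-fold tensor powers of unitaries. Every permutation invariant state commutes with it and is at most $(n+1)^{d^2}\omega_n$.

Let $\omega_{\mathbf w}=\bigotimes_a\omega_{nP(a)}$, where the factor for $a$ acts on the positions of $a$ in $\mathbf w$. By Schur–Weyl duality, $\omega_{\mathbf w}$ is a linear combination of permutations, so it commutes with $\omega_n$. Let $\Pi(\mathbf w)$ be the spectral projector $\{\omega_{\mathbf w}\ge2^{n\theta}\omega_n\}$. Then
$$
\Pi(\mathbf w)\le2^{-n\theta}\omega_n^{-1/2}\omega_{\mathbf w}\,\omega_n^{-1/2}.
$$
The average of $\omega_{\mathbf w}$ is permutation invariant, which gives the first claim.

For the second claim, put $\sigma_{\mathbf w}=\bigotimes_i\sigma_{w_i}$. This state commutes with $\omega_{\mathbf w}$ and is at most $2^{o(n)}\omega_{\mathbf w}$. The projector $\Pi(\mathbf w)$ is invariant under permutations fixing $\mathbf w$, and the conditional type class of $\mathbf s$ has probability $2^{-o(n)}$ under $\hat P^n(\cdot|\mathbf w)$. Hence, for $0<\lambda<1$,
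$$
\begin{aligned}
\operatorname{tr}\big[\rho(\mathbf x,\mathbf s)(1-\Pi(\mathbf w))\big]
&\le2^{o(n)}\operatorname{tr}\big[\sigma_{\mathbf w}(1-\Pi(\mathbf w))\big]\\
&\le2^{n\lambda\theta+o(n)}\operatorname{tr}\big[\sigma_{\mathbf w}\,\omega_{\mathbf w}^{-\lambda}\omega_n^\lambda\big]\\
&\le2^{n\lambda\theta+o(n)}\operatorname{tr}\big[\sigma_{\mathbf w}^{1-\lambda}\omega_n^\lambda\big]\\
&\le2^{n\lambda\theta+o(n)}\operatorname{tr}\Big[\Big(\sum_aP(a)\sigma_a^{1-\lambda}\Big)^{\otimes n}\omega_n^\lambda\Big].
\end{aligned}
$$
The last step uses that the preceding trace is constant on $\mathcal T_P$ and that $P^n(\mathcal T_P)=2^{-o(n)}$.

By Hölder's inequality, the last trace is at most $2^{-n\lambda\chi_{1-\lambda}}$, where
$$
\chi_{1-\lambda}=-\frac{1-\lambda}{\lambda}\log\operatorname{tr}\Big(\sum_aP(a)\sigma_a^{1-\lambda}\Big)^{1/(1-\lambda)}
$$
is the Petz–Rényi version of the Holevo quantity. It is continuous in $(\sigma_a)$ and increases to $\chi$ as $\lambda\downarrow0$. By Dini's theorem, one $\lambda$ gives $\chi_{1-\lambda}\ge\chi-\delta/2$ for all $(\sigma_a)$. The error is then at most $2^{-n\lambda\delta/2+o(n)}$. ∎

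Let $|\mathcal K|=\lceil2^{n(r(P)+\delta)}\rceil$, and let $\mathcal J$ be a set of size $2^{O(n)}$. Independently for each $j\in\mathcal J$, draw $\mathbf u_j$ uniformly from $\mathcal T_{P_U}$. Then draw $\mathbf x_{jk}$, $k\in\mathcal K$, independently and uniformly subject to $\mathbf w_{jk}=(\mathbf u_j,\mathbf x_{jk})\in\mathcal T_P$. The next proof uses type counting in the manner of [13] and [15].

**Lemma 5.** *There is a sequence $\epsilon_n\to0$ such that, with probability tending to one, the codebook has the following property. For every $j$ and every strategy $\mathbf s$, if $K$ is uniform and $Z^n\sim\Lambda^n(\cdot|\mathbf x_{jK})$, then*
$$
\Pr\big\{\hat\chi\big(\mathbf w_{jK},\mathbf s(Z^n)\big)<\varphi(P)-\delta\big\}\le\epsilon_n .
$$

*Proof.* Let $0<\nu<\delta/4$ be small. Fix $j$, $\mathbf u_j$, sequences $\mathbf z$ and $\mathbf s$, and a joint type $\hat P_{UXZS}$. Quantities computed from $\hat P$ carry a hat.

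The number of $k$ for which $(\mathbf u_j,\mathbf x_{jk},\mathbf z,\mathbf s)$ has type $\hat P$ is binomial, with mean at most $|\mathcal K|2^{-n\hat I(X;ZS|U)+o(n)}$. For large $n$, the Chernoff bound shows that it exceeds
$$
2^{n\nu}\max\big\{1,\ |\mathcal K|2^{-n\hat I(X;ZS|U)}\big\}\tag{3}
$$
with probability at most $2^{-2^{n\nu}}$. So with probability tending to one, (3) bounds all these numbers simultaneously.

Fix such a codebook, an index $j$ and a strategy. At most $2^{n\hat H(Z|U)}$ sequences $\mathbf z$ are compatible with $\hat P$, and each compatible pair has $\Lambda^n(\mathbf z|\mathbf x)\le2^{-n\hat H(Z|UX)}$. Thus the joint type $\hat P$ occurs with probability at most
$$
2^{n\nu}\max\big\{2^{-n(r(P)+\delta-\hat I(X;Z|U))},\ 2^{-n\hat I(X;S|UZ)}\big\}.\tag{4}
$$
By the law of large numbers, $\hat P_{UXZ}$ is within $\nu$ of $P(u,x)\Lambda(z|x)$ with probability tending to one, uniformly in the codeword. For small $\nu$ this implies $\hat I(X;Z|U)\le r(P)+\delta/2$. By (4), such types with $\hat I(X;S|UZ)>2\nu$ have exponentially small total probability.

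By Pinsker's inequality, every remaining type is within $O(\sqrt\nu)$ of $P(u,x)\Lambda(z|x)Q(s|u,z)$, where $Q=\hat P_{S|UZ}$. For small $\nu$, uniform continuity of the Holevo quantity gives $\hat\chi\ge\varphi(P)-\delta$. ∎

#### 4. Comparison of the Receiver and the Jammer

**Lemma 6.** *Let the receiver be $(\beta,\eta)$-more capable, and let $(M,X^n,S^n)$ have any joint distribution. Let $Y^n$ be the result of measuring each factor of $\rho(X^n,S^n)$ with the POVM of Definition 2. Let $A_i$ be the component of $X_i$, and let $Z^n$ be the output of $\Lambda^n$, with $M-X^n-Z^n$. Then*
$$
I(X^n;Y^n|M)\ge\beta\,\big(I(X^n;Z^n|MA^n)-n\eta\big).
$$

*Proof.* The right side depends only on the law of $(M,X^n)$. We may therefore take $Z^n$ independent of $(M,S^n,Y^n)$ given $X^n$. Obtain $\tilde Z^n$ from $Z^n$ by erasing each letter independently with probability $1-\beta$. Put $G_i=(M,A^n,\tilde Z^{i-1},Y_{i+1}^n)$.

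Condition on a value of $G_i$. Then $X_i$ lies in one component. The channel from $X_i$ to $Y_i$ has the form $\bar W$, because $Y_i$ is independent of $G_i$ given $(X_i,S_i)$. The channel from $X_i$ to $\tilde Z_i$ is $\Lambda$ followed by the erasure. Hence
$$
I(X^n;Y_i|G_i)\ge I(X_i;Y_i|G_i)\ge I(X_i;\tilde Z_i|G_i)-\beta\eta=I(X^n;\tilde Z_i|G_i)-\beta\eta .
$$
Replacing $Y_1,\dots,Y_n$ by $\tilde Z_1,\dots,\tilde Z_n$ one at a time, we obtain
$$
I(X^n;Y^n|M)\ge I(X^n;Y^n|MA^n)\ge I(X^n;\tilde Z^n|MA^n)-n\beta\eta .
$$
Finally,
$$
I(X^n;\tilde Z^n|MA^n)=\beta\sum_i\big[H(Z_i|MA^n\tilde Z^{i-1})-H(Z_i|X_i)\big]\ge\beta\,I(X^n;Z^n|MA^n),
$$
since conditioning on $Z^{i-1}$ instead of $\tilde Z^{i-1}$ can only lower the first entropy. ∎

### B. Correlation Assisted Capacity Formula

**Theorem 1.** *Consider an AVCQC with noisy side information, a source with $I(V';V)>0$, and $\kappa\in(0,\infty]$. If the receiver is more capable, the correlation assisted capacity under maximal error is*
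$$
C_\kappa=\max_{P_{UX}}\Big[\min_{Q(s|u,z)}I(UX;B)-g_\kappa\big(I(X;Z|U)\big)\Big].\tag{5}
$$
*Without this assumption, the right side of (5) is still achievable. If the receiver is $(\beta,\eta)$-more capable, then*
$$
C_\kappa\le\max_P\Big[\varphi(P)-g_\kappa\big(\beta\,(r(P)-\eta)_+\big)\Big].\tag{6}
$$
*Both maxima are attained with $|\mathcal U|\le2d^2$.*

The converse allows the encoder to use the samples in any way. In particular, it does not assume that the users first agree on a key.

*Proof.* The last statement follows from Lemma 1. Since (6) with $(\beta,\eta)=(1,0)$ is the converse for (5), it remains to prove achievability and (6).

**Definition of the code.** By continuity we may assume that $\kappa<\infty$ and that $P$ is rational. Block lengths which are not multiples of its denominator are handled by padding. Write $\varphi=\varphi(P)$ and $r=r(P)$. We may assume $\varphi>g_\kappa(r)$. For small $\delta>0$ put
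$$
J=\big\lfloor2^{n(\varphi-g_\kappa(r)-5\delta)}\big\rfloor,\qquad\theta=\varphi-2\delta .
$$
Apply Lemmas 2 and 3 to disjoint sets of samples. Together they use at most $\kappa n$ samples for large $n$. Draw the codebook of Lemma 5 with $\mathcal J=\{1,\dots,J\}\times\{0,1\}^{l_0}$. To transmit $m$, the sender computes $\tau$ and $K$ and sends $\mathbf x_{jK}$, where $j=(m,\tau)$.

The decoder is an operator version of list decoding followed by authentication [22]. For $F\ge0$ let $\Phi(F)=nF(1+nF)^{-1}$. This map is operator monotone. It satisfies $0\le\Phi(F)\le1$ and $\Phi(F)\le nF$. If $F\le1$, then also $\Phi(F)\ge\frac n{n+1}F$. With the projectors of Lemma 4, define
$$
\Theta_j^{\mathbf v}=\Phi\Big(\sum_{k\in\mathcal L(\mathbf v)}\Pi(\mathbf w_{jk})\Big).
$$
For fixed $\mathbf v$ these operators are independent over $j$, and for large $n$
$$
\sum_j\mathbb E\,\Theta_j^{\mathbf v}\le n\,|\mathcal J|\,2^{n(g_\kappa(r)+2\delta)}\,2^{-n\theta+o(n)}=2^{-n\delta+o(n)}\le1 .
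$$
The matrix Chernoff bound [26] applies to independent operators between $0$ and $1$ whose means sum to at most $1$. In dimension $d^n$, it states that their sum has norm at least $L$ with probability at most $d^ne^{e-1-L}$. There are $2^{O(n)}$ sequences $\mathbf v$. So for a suitable constant $c$ we can fix a codebook which has the property in Lemma 5 and satisfies
$$
\sum_j\Theta_j^{\mathbf v}\le cn\qquad\text{for all }\mathbf v.\tag{7}
$$
The receiver forms
$$
\Xi_m=\Phi\Big(\sum_{\tau':\,(m,\tau')\text{ valid}}\Theta^{\mathbf v}_{(m,\tau')}\Big)
$$
and applies the square root measurement of the family $(\Xi_m)$. His local randomization is absorbed into the POVM.

**Error probability.** Fix $m$ and a strategy, and let $\rho=\rho(X^n,\mathbf s(Z^n))$. By the Hayashi–Nagaoka inequality [18],
$$
e(m,\mathbf s)\le2\,\mathbb E\operatorname{tr}\big[\rho(1-\Xi_m)\big]+4\,\mathbb E\sum_{m'\ne m}\operatorname{tr}\big[\rho\,\Xi_{m'}\big].
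$$
The index $K$ is uniform and independent of $\tau$. By Lemmas 2, 3 and 5, the following hold with probability tending to one: $K\in\mathcal L(V^l)$, the pair $(m,\tau)$ is valid, and $\hat\chi\ge\theta+\delta$. In this event
$$
\Xi_m\ge\Big(\frac n{n+1}\Big)^2\Pi(\mathbf w_{jK}),
$$
so the first term vanishes by Lemma 4.

For the second term, condition on $(\tau,K,V^l,Z^n)$. This fixes $\rho$ and all the operators $\Theta_{j'}^{V^l}$. The set of valid pairs depends on these variables only through $\tau$. By $\Phi(F)\le nF$, Lemma 3 and (7), the second term is at most $4n\cdot n^{-3}\cdot cn$.

Both bounds are uniform in $m$ and $\mathbf s$. Letting $\delta\to0$ proves achievability.

**Converse.** Take an $(n,l,J)$ code with $l\le\kappa n$ and maximal error $\epsilon$, and let $M$ be uniform. Put
$$
U_i=(i,M,A^n,Z^{i-1}).
$$
Then $U_i-X_i-Z_i$. Let $P$ be the law of $(U_i,X_i)$ for a uniformly random $i$. It does not depend on the jamming, and
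$$
n\,r(P)=I(X^n;Z^n|MA^n).\tag{8}
$$
Let $Q$ attain $\varphi(P)$. The jammer draws each $S_i$ from $Q(\cdot|U_i,Z_i)$, using independent randomization. Since $A^n$ is a function of $Z^n$, this is for each message a mixture of admissible strategies. The error probability is therefore at most $\epsilon$.

Given $(M,X^n,Z^{i-1})$, the output $B_i$ is in the state $\rho_Q(U_i,X_i)$ and is uncorrelated with $B^{i-1}$. By strong subadditivity,
$$
H(B^n|MX^n)\ge\sum_iH(B_i|MX^nZ^{i-1}B^{i-1})=\sum_iH(B_i|U_iX_i).
$$
Subadditivity and concavity of the entropy now give
$$
I(MX^n;B^n)\le n\varphi(P).\tag{9}
$$
The samples $V^l$ are independent of $M$, and they are independent of $B^n$ given $(M,X^n)$. Let $Y^n$ be the measured output, as in Lemma 6. By Fano's inequality, the Holevo bound and (9),
$$
\begin{aligned}
(1-\epsilon)\log J-1&\le I(MV^l;B^n)\\
&=I(MX^n;B^n)-I(X^n;B^n|MV^l)\\
&\le n\varphi(P)-I(X^n;Y^n|MV^l).
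\end{aligned}\tag{10}
$$
Given $M=m$, the source is still i.i.d. and we have the Markov chain $Y^n-X^n-V'^l-V^l$. Write $I(X^n;Y^n|M=m)=nt_m$. By (1) and the concavity of $\Gamma$,
$$
I(V^l;Y^n|M=m)\le l\,\Gamma(nt_m/l)\le n\big(t_m-g_\kappa(t_m)\big).
$$
Since $g_\kappa$ is convex, it follows that
$$
I(X^n;Y^n|MV^l)=I(X^n;Y^n|M)-I(V^l;Y^n|M)\ge n\,g_\kappa\Big(\tfrac1nI(X^n;Y^n|M)\Big).
$$
By Lemma 6 and (8), the argument of $g_\kappa$ is at least $\beta(r(P)-\eta)_+$. Inserting this into (10) proves (6). ∎

**Corollary 1.** *We have $C_\kappa=\bar C_\kappa=C^*(\Lambda)$ in each of the following cases:*

1. *$Z$ is a function of $X$, and $\kappa>0$ is arbitrary;*
2. *the source has a common part, and $\kappa=\infty$.*

*Proof.* In the first case take $U=Z$. Then $r(P)=0$, and $U$ gives the jammer no new information. In the second case $g_\infty=0$. In both cases the achievable rate in Theorem 1 equals the upper bound $C^*(\Lambda)$. ∎

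For constant $Z$, the first case is the theorem of Ahlswede and Cai [3] and its classical-quantum version [10]. For $Z=X$, it is the capacity formula of [9], here also under maximal error.

## IV. Applications

### A. Channels on Which Correlation Replaces Common Randomness

Call two letters $x,x'$ *confusable* if the convex hulls of $\{\rho(x,s)\}_s$ and $\{\rho(x',s)\}_s$ intersect. Let $[x]$ be the class of letters which have the same row $\Lambda(\cdot|x)$ as $x$. Let $\Lambda^\circ$ be the noiseless observation $x\mapsto[x]$. If the rows of $\Lambda$ are distinct, $\Lambda^\circ$ describes the informed jammer.

**Corollary 2.** *Suppose that letters of the same component with different rows of $\Lambda$ are never confusable. Let the source be dependent and have no common part, and let $\kappa\in(0,\infty]$. Then*
$$
C_\kappa=C^*(\Lambda)\quad\Longleftrightarrow\quad C^*(\Lambda^\circ)=C^*(\Lambda).
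$$

The receiver is not assumed to be more capable here.

*Proof.* We have $r(P)=0$ exactly when $U$ determines $[X]$. The jammer can then use any $Q(s|[x])$. For $U=[X]$ he can produce no other conditional law of $S$ given $X$. Hence
$$
\max\{\varphi(P):r(P)=0\}=C^*(\Lambda^\circ).\tag{11}
$$
By Theorem 1, $C_\kappa\ge C^*(\Lambda^\circ)$. This gives the implication from right to left.

For the other implication, choose an informationally complete POVM in Definition 2. Let $P_X$ be supported in one component. If $I(P_X,\bar W)=0$, then the letters in its support are pairwise confusable, so $I(P_X,\Lambda)=0$. By compactness, $I(P_X,\bar W)$ is therefore bounded away from zero whenever $I(P_X,\Lambda)\ge\eta$, for any fixed $\eta>0$. Thus the receiver is $(\beta,\eta)$-more capable for some $\beta>0$.

Now suppose $C_\kappa=C^*(\Lambda)$. We have $\varphi\le C^*(\Lambda)$, and $g_\kappa(t)\ge(1-s^*)t>0$ for $t>0$. So a maximizer in (6) must satisfy $\varphi(P)=C^*(\Lambda)$ and $r(P)\le\eta$. Let $\eta\to0$, using $|\mathcal U|\le2d^2$ and compactness. Then (11) gives $C^*(\Lambda^\circ)=C^*(\Lambda)$. ∎

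**Example.** Let $\mathcal X=\mathcal S=\{0,1\}$. If $s\ne x$, the receiver obtains $x$. If $s=x$, the letter is erased with probability $1/2$. The jammer sees $x$ with probability $1/10$ and an erasure otherwise. Every $\bar W$ can be degraded to the erasure channel with erasure probability $1/2$, so the receiver is more capable.

Take $U$ constant and $X$ uniform. By convexity, a symmetric $Q$ is optimal for the jammer, and the best one achieves $S=X$ with probability $0.55$. Hence $\varphi=0.725=C^*(\Lambda)$ and $r=0.1$, so (5) is at least $0.625$ for every source.

On the other hand, $r(P)=0$ forces $\varphi(P)\le1/2$. Every maximizer in (5) therefore has $r(P)>0$, and $C_\infty$ is a strictly increasing function of $s^*$. For two uniform bits which differ with probability $p_0<1/2$, we have $s^*=(1-2p_0)^2$ [5], [6]. On this one binary channel, any two different values of $p_0$ give different capacities.

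### B. Sources Which Replace Common Randomness on All Channels

The converse in Theorem 1 uses a jammer who knows the message. The next result does not need this.

**Theorem 2.** *If the source has a common part, then $C_\infty=\bar C_\infty=C^*(\Lambda)$ for every AVCQC with noisy side information. If it has no common part, then for every $\epsilon>0$ there is a classical channel with noisy side information such that*
$$
C^*(\Lambda)\ge1-\epsilon\qquad\text{and}\qquad C_\infty\le\bar C_\infty\le\epsilon .
$$

In the channel below, a letter is useful only if the receiver can predict it and the jammer cannot. Many such letters would amount to agreement on a long random string, which hypercontractivity excludes. This last step follows the method of [11] and [12].

*Proof.* The first statement is in Corollary 1. For the second, fix $p<2$ as in (2).

**Definition of the channel.** Let $\mathcal X=\mathbb F_2^N$ and $q=2^N$. The states are the subsets of $\mathcal X$ with at most $\sqrt q$ elements. The jammer sees $x$ with probability $\alpha\le1/2$ and an erasure otherwise. The output is $Y=(W,O)$, where $W$ is uniform on $\mathbb F_2^N$. The bit $O$ equals $\langle W,x\rangle$ if $x\notin s$, and it is an independent uniform bit if $x\in s$.

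For uniform $X$ and any $Q(s|z)$, we have $\Pr\{X\in S\}\le\alpha':=\alpha+q^{-1/2}$. So $O\ne\langle W,X\rangle$ with probability at most $\alpha'/2$. For $q\ge4$ it follows that
$$
C^*(\Lambda)\ge\min_Q\big[H(O|W)-H(O|WX)\big]\ge1-q^{-1}-2h(\alpha'/2).
$$
Fix $\alpha>0$ so small that this is at least $1-\epsilon$ for all large $q$. Put $\delta=\epsilon/2$, and take $q$ so large that in addition
$$
2^{7/2}\,(1+1/\delta)\,q^{-\alpha\delta(1/p-1/2)/2}<1.\tag{12}
$$

**The jamming strategy.** Take a sequence of $(n,l,J)$ codes with average error $\epsilon_n\to0$ and arbitrary $l$, and let $M$ be uniform. The jammer chooses
$$
S_i=\big\{x:\Pr\{X_i=x\mid Z^{i-1}\}\ge q^{-1/2}\big\}.
$$
This is an admissible state, and it does not use the message.

Put $F_i=(M,V^l,Y^{i-1})$ and $\pi_i(x)=\Pr\{X_i=x,\ X_i\notin S_i\mid F_i\}$. Given $F_i$ and $W_i=w$, the mean of $(-1)^{O_i}$ is $\sum_x\pi_i(x)(-1)^{\langle w,x\rangle}$. By Fano's inequality, the bound $1-h(\frac{1+t}2)\le t^2$ and Parseval's identity,
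$$
(1-\epsilon_n)\log J-1\le I(MV^l;Y^n)\le\sum_i\big[1-H(O_i|W_iF_i)\big]\le\sum_i\mathbb E\sum_x\pi_i(x)^2 .
$$
In particular, $J\le2^{2n}$ for large $n$.

The list $L_i=\{x:\pi_i(x)>\delta\}$ is a function of $F_i$ and has at most $1/\delta$ elements. Let
$$
G=\{i:\ Z_i=X_i\ \text{and}\ X_i\in L_i\setminus S_i\}.
$$
The erasure in $Z_i$ is independent of $(X_i,L_i,S_i)$. Therefore
$$
(1-\epsilon_n)\log J-1\le\delta n+\sum_i\Pr\{X_i\in L_i\setminus S_i\}=\delta n+\mathbb E|G|/\alpha.\tag{13}
$$

**The set $G$ is small.** A *forecast* $f$ consists of a set $G_f$ of at least $\alpha\delta n$ positions and letters $z_i\in\mathcal X$, $i\in G_f$. Let $\mathcal E_f$ be the event that $Z_i=z_i$ and $z_i\notin S_i$ for all $i\in G_f$.

The condition at position $i$ is determined by $Z^i$. Given $Z^{i-1}$, it has probability at most $q^{-1/2}$. Moreover, each value of $Z^n$ lies in at most $2^n$ of the events $\mathcal E_f$. Hence
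$$
\Pr(\mathcal E_f)\le q^{-\alpha\delta n/2},\qquad\sum_f\Pr(\mathcal E_f)\le2^n .
$$
Let $\hat f$ be any map from the receiver's samples to forecasts. We have $Z^n-V'^l-V^l$. Apply (2) to the functions $\Pr(\mathcal E_f|V'^l)$, which take values in $[0,1]$, and use the Cauchy–Schwarz inequality twice. This gives
$$
\Pr\big(\mathcal E_{\hat f(V^l)}\big)\le\sum_f\Pr(\mathcal E_f)^{1/p}\Pr\{\hat f(V^l)=f\}^{1/2}\le2^{n/2}\,q^{-\alpha\delta n(1/p-1/2)/2}.\tag{14}
$$
Now condition on $W^n$, which is independent of $(V'^l,V^l,Z^n)$. Suppose $|G|\ge\alpha\delta n$. Then $f=(G,(Z_i)_{i\in G})$ is a forecast for which $\mathcal E_f$ occurs. It can be computed from $V^l$ and the following data:

- the message $M$;
- the bits $O^n$;
- for each $i$, either the information that $i\notin G$ or the position of $X_i$ in $L_i$.

These data take at most $2^{3n}(1+1/\delta)^n$ values. Each value defines one map $\hat f$, completed arbitrarily where the data are inconsistent. By (14), the union bound and (12), we obtain $\Pr\{|G|\ge\alpha\delta n\}\to0$.

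Thus $\mathbb E|G|\le\alpha\delta n+o(n)$, and (13) gives $\bar C_\infty\le2\delta=\epsilon$. ∎

## References

[1] R. Ahlswede, Elimination of correlation in random codes for arbitrarily varying channels, Z. Wahrscheinlichkeitstheorie verw. Gebiete 44 (1978).

[2] R. Ahlswede and V. Blinovsky, Classical capacity of classical-quantum arbitrarily varying channels, IEEE Trans. Inf. Theory 53 (2007).

[3] R. Ahlswede and N. Cai, Correlated sources help transmission over an arbitrarily varying channel, IEEE Trans. Inf. Theory 43 (1997).

[4] R. Ahlswede and I. Csiszár, Common randomness in information theory and cryptography II: CR capacity, IEEE Trans. Inf. Theory 44 (1998).

[5] R. Ahlswede and P. Gács, Spreading of sets in product spaces and hypercontraction of the Markov operator, Ann. Probab. 4 (1976).

[6] V. Anantharam, A. Gohari, S. Kamath and C. Nair, On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover, arXiv:1304.6133.

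[7] D. Blackwell, L. Breiman and A. J. Thomasian, The capacities of certain channel classes under random coding, Ann. Math. Statist. 31 (1960).

[8] H. Boche, M. Cai and N. Cai, Message transmission over classical quantum channels with a jammer with side information: message transmission capacity and resources, arXiv:1801.10550.

[9] H. Boche, M. Cai and N. Cai, Message transmission over classical quantum channels with a jammer with side information: correlation as resource, common randomness generation, arXiv:1902.01764.

[10] H. Boche and J. Nötzel, Arbitrarily small amounts of correlation for arbitrarily varying quantum channels, J. Math. Phys. 54 (2013).

[11] A. Bogdanov and E. Mossel, On extracting common random bits from correlated sources, IEEE Trans. Inf. Theory 57 (2011).

[12] C. Canonne, V. Guruswami, R. Meka and M. Sudan, Communication with imperfectly shared randomness, IEEE Trans. Inf. Theory 63 (2017).

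[13] I. Csiszár and P. Narayan, The capacity of the arbitrarily varying channel revisited: positivity, constraints, IEEE Trans. Inf. Theory 34 (1988).

[14] P. Cuff, Distributed channel synthesis, IEEE Trans. Inf. Theory 59 (2013).

[15] B. K. Dey, S. Jaggi and M. Langberg, Sufficiently myopic adversaries are blind, arXiv:1610.01287.

[16] P. Gács and J. Körner, Common information is far less than mutual information, Probl. Control Inf. Theory 2 (1973).

[17] M. Hayashi, Universal coding for classical-quantum channel, Commun. Math. Phys. 289 (2009).

[18] M. Hayashi and H. Nagaoka, General formulas for capacity of classical-quantum channels, IEEE Trans. Inf. Theory 49 (2003).

[19] M. Hayashi and M. Tomamichel, Correlation detection and an operational interpretation of the Rényi mutual information, J. Math. Phys. 57 (2016).

[20] A. Juels and M. Wattenberg, A fuzzy commitment scheme, Proc. ACM CCS (1999).

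[21] J. Körner and K. Marton, Comparison of two noisy channels, in Topics in Information Theory, North-Holland (1977).

[22] M. Langberg, Private codes or succinct random codes that are (almost) perfect, Proc. IEEE FOCS (2004).

[23] U. Maurer and S. Wolf, Secret-key agreement over unauthenticated public channels, Part I, IEEE Trans. Inf. Theory 49 (2003).

[24] J. Nötzel and F. Seitz, Transmitting correlation for data transmission over the bosonic arbitrarily varying channel, arXiv:2603.02078.

[25] A. D. Sarwate, Coding against myopic adversaries, Proc. IEEE Information Theory Workshop (2010).

[26] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).

[27] H. S. Witsenhausen and A. D. Wyner, A conditional entropy bound for a pair of discrete random variables, IEEE Trans. Inf. Theory 21 (1975).

[28] Y. Zhang, S. Vatedka, S. Jaggi and A. D. Sarwate, Quadratically constrained myopic adversarial channels, arXiv:1801.05951.
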